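# Equalization of chemical potentials without a potential function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemoy, Bertin and Jensen showed that the utility of logit agents, corrected by an entropic term, is a chemical potential when the utilities derive from a potential function. They suggested that this assumption can be dropped. We settle the question for stable (monotone) utilities, whose non-reciprocal part may be arbitrarily strong. When all moves are allowed, we prove an H-theorem: in the large-population limit, a sum of pairwise relative entropies decays at least at a rate independent of the temperature, the utilities and the number of sites. For stable on-site utilities obeying uniform bounds, with of order $H$ agents per site, the stationary imbalance of the chemical potentials is $O(1/H)$, uniformly in the number of sites. Conversely, on every connected graph of moves that is not complete, we construct stable on-site utilities for three groups whose chemical potentials remain unequal in the stationary state as $H\to\infty$.

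---

At equilibrium, intensive parameters equalize because a state function is extremal. Selfish agents admit such a function only when their influences on one another are reciprocal [1]. Under this condition, Lemoy, Bertin and Jensen [2] showed that $u-T\ln\rho$ is uniform across a city, where $u$ is the utility of a group, $\rho$ its density and $T$ the decision noise. They observed the same uniformity in simulations of a non-reciprocal model, and attributed it to short-range correlations and a restoration of detailed balance.

There are reasons to doubt that this holds in general. Nonequilibrium chemical potentials usually depend on the contact dynamics [3,4], and non-reciprocal mixtures can oscillate or develop long-range correlations [5,6].

Game theory offers a natural replacement for reciprocity. A game is *stable* if a redistribution of agents never makes the sites gaining population more attractive, on average, relative to those losing it. Stable games are known to converge under pairwise rules that never accept a worse site [7,8], and under the multinomial logit rule, in which an agent compares all sites at once [9]. Passivity theory unifies these results [10,11], and [12] reviews and extends the logit case. The Glauber rule of [2] is both pairwise and noisy, so neither result covers it. Its diffusive analogue, Langevin descent–ascent, converges locally [13,14] but can oscillate, as shown in [15] for a non-local payoff.

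We show that, for the Glauber rule and stable utilities, the answer depends on which moves are allowed. If all are, the chemical potentials equalize (Theorems 1 and 2). The key is an inequality on triples of sites. We apply the results to two urban models, including the utilities simulated in [2]. If even one move is forbidden, equalization fails for some stable utilities (Theorem 3).

## Model and dynamics

The sites $q=1,\dots,Q$ are the vertices of a connected graph. Group $i=1,\dots,m$ has $N_i$ agents, of which $n_{qi}$ are on site $q$. Densities are $\rho_{qi}=n_{qi}/H$, where the integer $H$ is a population scale and not a cap on occupancy. Unless stated otherwise, utilities are *on-site*: $u_{qi}$ is a $C^1$ function of $\rho_q=(\rho_{q1},\dots,\rho_{qm})$.

Each agent moves to each neighbouring site at rate
$$\nu_0\,\phi(\Delta U/T),\qquad \phi(x)=\frac1{1+e^{-x}},\qquad T>0,$$
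where $\Delta U$ is her utility after the move minus her utility before it. This finite Markov chain is irreducible, and $\mathbb P,\mathbb E$ refer to its stationary law. Up to an additive constant, the chemical potential of [2] is
$$\lambda_{qi}=u_{qi}-T\ln\rho_{qi}.$$

We omit the index $i$ when a formula concerns one group. Put
$$\pi_q=e^{u_q/T},\qquad p_{qr}=\frac{\pi_q}{\pi_q+\pi_r},\qquad x_{qr}=\frac{\rho_q}{\rho_q+\rho_r}.$$
The current from $q$ to $r$ is
$$J_{qr}=\rho_qp_{rq}-\rho_rp_{qr}=(\rho_q+\rho_r)(x_{qr}-p_{qr})=(\rho_qp_{rq}+\rho_rp_{qr})\tanh\frac{\lambda_r-\lambda_q}{2T}.\tag{1}$$
When $H\to\infty$ and the masses $N_i/H$ have positive limits, the densities obey
$$\dot\rho_{qi}=\nu_0V_{qi},\qquad V_q=-\sum_{r\sim q}J_{qr}.\tag{2}$$

We use the standard quantitative form of this limit, which follows from an exponential martingale bound and Gronwall's lemma [16].

**(K)** *For fixed $\tau,d>0$, the probability that the agent densities deviate from the solution of (2) by more than $d$ before time $\tau$ is at most $Ce^{-cH}$, uniformly in the initial state. The constants depend on the utilities only through their $C^1$ bounds in $\rho$. The utilities may also depend on time in a prescribed, piecewise constant way.*

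A rest point of (2) has positive densities, since an empty site next to an occupied one fills up. Moreover, $\sum_qV_q\lambda_q=\sum_{\text{edges}}J_{qr}(\lambda_r-\lambda_q)$. By (1), the rest points are therefore exactly the states with uniform chemical potentials. The question is whether the system comes to rest. We measure the imbalance of group $i$ by
$$\Delta_i=\frac1{Q^2}\sum_{q,r}(\rho_{qi}+\rho_{ri})\tanh^2\frac{\lambda_{qi}-\lambda_{ri}}{2T},$$
extended by continuity to zero densities.

The utilities are **stable** if there are weights $w_i>0$ such that
$$\sum_{q,i}w_i(\rho_{qi}-\tilde\rho_{qi})\big(u_{qi}(\rho)-u_{qi}(\tilde\rho)\big)\le0\tag{3}$$
for all states $\rho,\tilde\rho$ with the same group masses. For on-site utilities, it suffices that each matrix $(w_i\partial_ju_{qi})_{ij}$ has a negative semidefinite symmetric part, where $\partial_j=\partial/\partial\rho_{qj}$. The antisymmetric part, which must vanish in [2], is unrestricted.

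Stable utilities have at most one rest point. Indeed, two rest points satisfy $\sum w_i(\rho_{qi}-\tilde\rho_{qi})(\lambda_{qi}-\tilde\lambda_{qi})=0$ by conservation of mass. By (3) and the strict monotonicity of the logarithm, this sum is negative unless they coincide.

## Utility and chemical potential

In this section all moves are allowed. For one group, define
$$S(\rho,u)=T\sum_{q\ne r}\rho_q\ell_{qr}=T\sum_{q<r}(\rho_q+\rho_r)\,k(x_{qr}|p_{qr}),\qquad \ell_{qr}=\ln\frac{x_{qr}}{p_{qr}},\tag{4}$$
where $k(x|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$. This function compares the actual split of agents within each pair of sites with the logit split. It is continuous and nonnegative, and it vanishes exactly when $\lambda$ is uniform. Write $S_i$ for its value on group $i$.

**Theorem 1.** *Let the graph be complete, and let the utilities be $C^1$ and stable, not necessarily on-site. Every solution of (2) satisfies*
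$$\sum_iw_iS_i(t)\le e^{-\nu_0t}\sum_iw_iS_i(0).\tag{5}$$
*There is a unique state with the given masses and uniform chemical potentials, and every solution converges to it exponentially fast.*

The choice of $S$ is guided by the requirement $\partial S/\partial u_q=V_q$ of passivity theory [10,11]. As $T\to0$, it reduces to the Smith-type function $\sum\rho_q[u_r-u_q]_+$ of [7,8]. Those proofs use the fact that all currents run towards higher utility, which gives every term a sign. At $T>0$ individual terms have either sign, and we group them by triples of sites. This is in the spirit of discrete Bochner arguments [17].

For three distinct sites, let
$$\gamma_{q;rs}=\frac{p_{rq}p_{qs}}{p_{rs}}=\frac{\pi_q(\pi_r+\pi_s)}{(\pi_q+\pi_r)(\pi_q+\pi_s)}=p_{rq}+p_{sq}-2p_{rq}p_{sq}.\tag{6}$$
This number is symmetric in $r,s$ and lies in $(0,1)$.

**Lemma 1.** *Let $\sum^*$ run over the six orderings $(q,r,s)$ of three distinct sites with positive densities. Then*
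$$\sum\nolimits^*J_{qr}\ell_{qs}\ \ge\ \sum\nolimits^*\Big[\rho_qp_{rq}-\gamma_{q;rs}\Big(\frac{\rho_q}2+\frac{\rho_r\rho_s}{\rho_r+\rho_s}\Big)\Big]\ =\ \sum\nolimits^*\gamma_{q;rs}\frac{J_{rs}^2}{\rho_r+\rho_s}.\tag{7}$$
*The equality extends to zero densities, with $0/0=0$.*

*Proof.* Exchanging $q$ and $r$ in the second term of $J_{qr}$ gives
$$\sum\nolimits^*J_{qr}\ell_{qs}=\sum\nolimits^*\rho_qp_{rq}(\ell_{qs}-\ell_{rs}).$$
Since $t\ge1-e^{-t}$, each summand on the right is at least
$$\rho_qp_{rq}\Big(1-\frac{x_{rs}\,p_{qs}}{p_{rs}\,x_{qs}}\Big)=\rho_qp_{rq}-\gamma_{q;rs}(\rho_q+\rho_s)x_{rs}.$$
Because $\gamma_{q;rs}$ is symmetric, we may average $(\rho_q+\rho_s)x_{rs}$ over the exchange of $r$ and $s$. This proves the inequality.

For the equality, add the orderings $(q,r,s)$ and $(q,s,r)$ in the middle expression. By (6) they contribute
$$2\rho_qp_{rq}p_{sq}-2\gamma_{q;rs}\frac{\rho_r\rho_s}{\rho_r+\rho_s}.$$
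Substitute
$$\frac{\rho_r\rho_s}{\rho_r+\rho_s}=p_{sr}^2\rho_r+p_{rs}^2\rho_s-\frac{J_{rs}^2}{\rho_r+\rho_s}$$
and sum over the three choices of $q$. The terms in $J^2$ give the right side of (7). The remainder is linear in the densities, and the coefficient of $\rho_q$ is
$$2\big(p_{rq}p_{sq}-\gamma_{r;qs}p_{sq}^2-\gamma_{s;qr}p_{rq}^2\big).$$
It vanishes, since
$$\gamma_{r;qs}p_{sq}^2+\gamma_{s;qr}p_{rq}^2=\frac{\pi_r\pi_s^2+\pi_s\pi_r^2}{(\pi_q+\pi_r)(\pi_q+\pi_s)(\pi_r+\pi_s)}=p_{rq}p_{sq}.\qquad\square$$

**Lemma 2.** *On the complete graph, let one group evolve by (2) under arbitrary $C^1$ utilities $u_q(t)$. Then, for $t>0$,*
$$\dot S\le-\nu_0S+\sum_qV_q\dot u_q.\tag{8}$$

*Proof.* All densities are positive for $t>0$. Differentiating (4) gives $\partial S/\partial u_q=V_q$ and $\partial S/\partial\rho_q=T\sum_{s\ne q}\ell_{qs}$. Hence
$$\dot S=\sum_qV_q\dot u_q-\nu_0T\sum_q\sum_{r,s\ne q}J_{qr}\ell_{qs}.$$
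In the last sum, the terms with $r\ne s$ have a nonnegative total by Lemma 1. By (1), the terms with $r=s$ add up to
$$\sum_{q<r}J_{qr}(\ell_{qr}-\ell_{rq})=\sum_{q<r}(\rho_q+\rho_r)\big[k(x_{qr}|p_{qr})+k(p_{qr}|x_{qr})\big]\ge S/T.\qquad\square$$

*Proof of Theorem 1.* Applying (3) to two nearby points of a trajectory gives $\sum_{q,i}w_iV_{qi}\dot u_{qi}\le0$. Summing (8) with the weights $w_i$ yields (5).

Pinsker's inequality $k(x|p)\ge2(x-p)^2$ and (1) show that all currents are $O(e^{-\nu_0t/2})$. The densities therefore converge exponentially, and every $S_i$ vanishes at the limit. Uniqueness was shown above. $\square$

The rate in (5) cannot be improved in general. Take two sites with constant utilities, and start all agents on the worse one. Then $S(t)/S(0)\to e^{-\nu_0t}$ as the utility gap grows.

## Finite number of agents per site

Theorem 1 takes $H\to\infty$ at fixed $Q$. In a large city, $Q$ may far exceed $H$, and one needs to know that the errors do not accumulate. The next result shows this, and also tolerates a small violation of stability.

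**Theorem 2.** *Let the graph be complete, with $Q\ge4$ and $\sum_iN_i\le LQH$. Suppose that, for $0\le\rho_{qj}\le N_j/H$, the on-site utilities are $C^2$, with $u_{qi}\le L$, $u_{qi}(0)\ge-L$, and first and second derivatives bounded by $L$.*

*There are $\delta,C>0$, depending only on $m,L,T$, with the following property. If some weights $w_i\in(0,1]$ satisfy*
$$\sum_{i,j}w_i\,\xi_i\,\partial_ju_{qi}\,\xi_j\le\delta\sum_iw_i\xi_i^2\tag{9}$$
*for all sites, all such densities and all $\xi\in\mathbb R^m$, then*
$$\sum_iw_i\,\mathbb E\Delta_i\le C/H.$$

The order $1/H$ is already attained by independent agents.

*Proof.* Rescale so that $T=\nu_0=1$. The letters $C,\kappa,M$ denote positive constants depending only on $m,L,T$. Write $|\rho_q|=\sum_i\rho_{qi}$, and for each group put
$$\mathcal D=\sum_{q,r,s\ \text{distinct}}\gamma_{q;rs}\frac{J_{rs}^2}{\rho_r+\rho_s}.$$
One arrival changes a utility by at most $L/H$, and $|(\ln\phi)'|\le1$. The total rate of moves $q\to r$ in a group is therefore within a factor $e^{\pm L/H}$ of $n_qp_{rq}$.

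*Step 1: crowded sites are rare.* In every configuration, at least $3Q/4$ sites have $|\rho_q|\le4L$, and their utilities are bounded below. Each agent thus leaves her site at rate at least $\kappa Q$. Arrivals at a given site occur at rate at most $LQH$. Balancing the stationary flux between $n_{qi}=j$ and $n_{qi}=j+1$ gives
$$\kappa(j+1)\,\mathbb P(n_{qi}=j+1)\le LH\,\mathbb P(n_{qi}=j).$$
Beyond $j=2LH/\kappa$, these probabilities at least halve at each step. Hence $\mathbb E|\rho_q|^4\le C$, and $\mathbb P(|\rho_q|>M)\le C2^{-H}$ for some $M$.

If $|\rho_r|,|\rho_s|\le M$, then $p_{rs},p_{sr}\ge\kappa$, and $\gamma_{q;rs}\ge\kappa$ for at least $Q/4$ other sites $q$. Use (1) for these pairs, and Cauchy–Schwarz with the tail bound for the other pairs. Since $\sum_qV_q^2\le Q\sum_{q,r}J_{qr}^2$, we obtain
$$Q^3\,\mathbb E\Delta_i+\mathbb E\sum_qV_{qi}^2\le C\,\mathbb E\mathcal D_i+CQ^3/H.\tag{10}$$

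*Step 2: drift at frozen utilities.* Replace $HS$ by its binomial version
$$F(n,u)=-\sum_{q<s}\ln\Big[\binom{n_q+n_s}{n_q}p_{qs}^{\,n_q}p_{sq}^{\,n_s}\Big].$$
At fixed $u$, a move $q\to r$ changes $F$ by
$$\ln\frac{(n_r+1)p_{qr}}{n_qp_{rq}}+\sum_{s\ne q,r}\ln\frac{(n_r+1)(n_q+n_s)p_{qs}}{(n_r+n_s+1)\,n_q\,p_{rs}}.$$
By $\ln y\le y-1$, the resulting drift is at most $e^{L/H}Y-e^{-L/H}X$, where
$$X=(Q-1)\sum_{q\ne r}n_qp_{rq}\le LQ^3H,$$
$$Y=\sum_{q\ne r}(n_r+1)p_{qr}+\sum_{q,r,s\ \text{distinct}}\gamma_{q;rs}\frac{(n_q+n_s)(n_r+1)}{n_r+n_s+1}.$$
Here $Y$ also includes nonnegative terms for the impossible moves with $n_q=0$. Averaged over the exchange of $r$ and $s$, the last fraction is at most
$$\frac{n_q}2+\frac{n_rn_s}{n_r+n_s}+\frac{n_q}{2(n_r+n_s+1)}+\frac12.$$
Apply the equality in (7) to the first two terms, and $\gamma_{q;rs}\le p_{rq}+p_{sq}$ to the third. This gives
$$Y\le X-H\mathcal D+QI+2Q^3,\qquad I=\sum_{q\ne r}\frac{n_qp_{rq}}{n_r+1}.$$

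To bound $I$, use the stationarity of the harmonic sum $\sum_{j=1}^{n_r}1/j$. It equates the mean of (arrival rate at $r$)$/(n_r+1)$ with the mean of (departure rate from $r$)$/n_r$. The latter ratio, taken as zero on an empty site, is at most $Q$. Thus $\mathbb EI\le CQ^2$. The mean drift of $F_i$ at frozen utilities is consequently at most
$$-H\,\mathbb E\mathcal D_i+CQ^3.\tag{11}$$

*Step 3: change of the utilities.* A move $q\to r$ in group $j$ changes utilities on these two sites only. For group $i$, the changes are $-\partial_ju_{qi}/H$ and $\partial_ju_{ri}/H$, up to $O(H^{-2})$.

We have $\partial F/\partial u_q=HV_q$, with $|V_q|\le CQ(1+|\rho_q|)$. This derivative changes by $O(Q)$ when one agent moves. Second derivatives of $F$ involving $u_q$ are $O(QH(1+|\rho_q|))$. Updating the utilities after the move therefore changes $F_i$ by
$$V_{ri}\,\partial_ju_{ri}-V_{qi}\,\partial_ju_{qi}+O\big(Q(1+|\rho_q|+|\rho_r|)/H\big).$$
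Multiply by the rate of the move, and sum over $j,q,r$. The result is
$$H\sum_{q,j}V_{qi}\,\partial_ju_{qi}\,V_{qj}+O\Big(Q^2\sum_q(1+|\rho_q|^2)\Big).\tag{12}$$

The stationary mean drift of $\sum_iw_iF_i$ is zero. Combining (9)–(12), with $\delta\le1$, gives
$$0\le-H(1-C\delta)\sum_iw_i\,\mathbb E\mathcal D_i+CQ^3.$$
Choose $\delta$ so that $C\delta\le1/2$, and apply (10) once more. $\square$

## Urban model with two types of agents

The model of rich and poor households in [2] has
$$u_{qi}=Y_{qi}-\sigma_ip_0\ln(1+X_i),\qquad X_i=a_i\rho_{q1}+b_i\rho_{q2}.$$
Here $\sigma_i$ is the housing surface, $p_0>0$ sets the price scale, and $Y_{qi}$ is income net of commuting. We allow all moves, and keep the $Y_{qi}$ and the mean density bounded.

Suppose first that each group weighs at least as much in its own price as in the other's: $a_1\ge a_2\ge0$ and $b_2\ge b_1$, with $a_1,b_1>0$. A potential function requires $X_1\equiv X_2$, but **every model in this family is stable**. To see this, take weights proportional to $(a_1/\sigma_1,\,b_1/\sigma_2)$ and put $t=(1+X_1)/(1+X_2)$. The weighted Jacobian is a negative multiple of
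$$\begin{pmatrix}a_1^2&a_1b_1\\ tb_1a_2&tb_1b_2\end{pmatrix}.$$
The assumptions give $ta_2\le a_1$ and $tb_2\ge b_1$. Hence $b_1^2(a_1+ta_2)^2\le4a_1^2\,tb_1b_2$, so the symmetric part of this matrix is positive semidefinite. Theorems 1 and 2 apply.

The non-solvable case simulated in [2] is $a_1=a_2=1$, $b_1=b_2=0$. With weights $(1,w_2)$, the left side of (9) is
$$-\frac{p_0}{1+\rho_{q1}}\big(\sigma_1\xi_1^2+w_2\sigma_2\xi_1\xi_2\big)\le\frac{p_0\sigma_2^2w_2}{4\sigma_1}\,w_2\xi_2^2.$$
Condition (9) holds for a small $w_2$ independent of $H$ and $Q$. Thus, with all moves allowed and no occupancy cap, both groups satisfy $\mathbb E\Delta_i=O(1/H)$ at every fixed $T>0$, uniformly in the number of sites.

## Urban model with a land market

In [2], rent is a prescribed function of density. Lemma 2 also handles rents that emerge from competition for land. Let $P_q>0$ be the rent on site $q$, and let households have quasi-linear preferences:
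$$u_{qi}=Y_{qi}+v_i(P_q),\qquad v_i(P)=\max_\sigma\,[g_i(\sigma)-P\sigma].$$
The demand for surface is $\sigma_i=-v_i'$. Assume that it is positive and $C^1$, that $\sigma_i'<0$, that $\sigma_i(P)\to0$ as $P\to\infty$, and that $v_i(P)\to\infty$ as $P\to0$. An example is $g_i(\sigma)=\beta_i\ln\sigma$ with $\beta_i>0$.

Site $q$ has an area $A_q>0$, and its rent follows the excess demand:
$$\dot P_q=\kappa Z_q,\qquad Z_q=\sum_i\rho_{qi}\sigma_i(P_q)-A_q.\tag{13}$$

**Proposition.** *Under these assumptions, on the complete graph and for every $\kappa>0$, each solution of (2) and (13) converges exponentially to a state where all land markets clear and the chemical potentials are uniform.*

*Proof.* Let $\Lambda=\sum_iS_i+\frac{\kappa}{2\nu_0}\sum_qZ_q^2$. We have
$$\dot u_{qi}=-\kappa\sigma_iZ_q,\qquad \dot Z_q=\nu_0\sum_i\sigma_iV_{qi}+\kappa Z_q\sum_i\rho_{qi}\sigma_i'.$$
When (8) is applied, the cross terms cancel, leaving
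$$\dot\Lambda\le-\nu_0\sum_iS_i-\frac{\kappa^2}{\nu_0}\sum_{q,i}\rho_{qi}|\sigma_i'(P_q)|Z_q^2.\tag{14}$$

Rents are bounded above, since $Z_q<0$ at high rent. For a lower bound, consider at each time the site $q$ holding the most agents of group 1. By (14), $Z_q$ is bounded, so $\sigma_1(P_q)$ is bounded and $u_{q1}\le C$. From (4), $S_1\ge\rho_{q1}(u_{r1}-u_{q1})-C$ for every $r$. All the $u_{r1}$ are therefore bounded above, and all rents stay away from zero.

The solution is thus global, with bounded utilities. By (2), densities are bounded below for $t\ge1$. Then (14) gives $\dot\Lambda\le-c\Lambda$, so $\dot\rho$ and $\dot P$ decay exponentially and the limit has $\Lambda=0$. $\square$

## Cities with restricted moves

Lemma 1 uses all three edges of a triangle. This restriction cannot be removed.

**Theorem 3.** *Let the graph be connected and not complete, and let $T>0$.*

*(i) There are two groups with smooth, stable, on-site utilities for which (2) fails to converge from a nonempty open set of initial states.*

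*(ii) There are three groups with smooth, stable, on-site utilities, masses $M_i>0$ and a constant $c>0$ such that, for $N_i=\lfloor M_iH\rfloor$ and all large $H$,*
$$\mathbb P\Big(\sum_i\Delta_i\le c\Big)\le e^{-cH}.$$

The construction places a sparsely populated gate between two large sites. Interactions in the gate amplify an oscillation of two groups. A small third group makes this oscillation far easier to start than to stop.

*Proof.* Rescale so that $T=\nu_0=1$. The graph contains two non-adjacent sites $a,b$ with a common neighbour $g$.

*Step 1: the utilities.* For two groups, set $y=\omega(\rho_a-(R,R))$ and $z=\rho_g$, both in $\mathbb R^2$. Define
$$u_a=\alpha(y,\theta)=(y_2+\theta,\,-y_1)-\eta D|y|^4y,\qquad u_b=0,\qquad u_{gi}=-\ln R+\eta\psi_i(z),$$
where $|y|$ is the Euclidean norm and
$$\psi_1=-2(z_1-1)-\tanh(z_1-1)\tanh(z_2-1),\qquad\psi_2=-2(z_2-1).$$
All other sites have utility $-2\ln R$. The parameters $D,\eta,\omega,R$ are positive, and $\theta$ is for now an external signal with values in $[0,\theta_0]$.

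These utilities are stable with equal weights. On $a$, the Jacobian is an antisymmetric matrix minus the Hessian of a convex function. On $g$, the Jacobian of $\psi$ has a quadratic form at most $-|\xi|^2/2$.

For $\theta=0$, the rest point $\rho^*$ has densities $R,1,R$ on $a,g,b$ and $1/R$ elsewhere, for both groups. This fixes the masses.

Let $v$ collect the densities outside $\{a,g,b\}$, and eliminate $\rho_b$ by conservation. As $R\to\infty$, the vector field (2) converges uniformly on compact sets of $(y,z,v)$. In the limit, $v$ obeys the linear equation of a random walk absorbed on $\{a,g,b\}$, so it decays exponentially. The other equations become
$$\dot y_i=\omega\big(z_i-e^{\eta\psi_i-\alpha_i}+O(|v|)\big),\qquad \dot z_i=e^{\eta\psi_i}(1+e^{-\alpha_i})-2z_i+O(|v|).\tag{15}$$

*Step 2: a planar oscillator.* Work in a fixed large compact region. For small $\eta$ and $v=0$, the equation for $z$ contracts at rate at least 1 towards a smooth fixed point $z^*(y,\theta)$. Substituting this point gives, in the slow time $s=\omega t$,
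$$\frac{dy_i}{ds}=\tfrac12e^{\eta\psi_i(z^*)}(1-e^{-\alpha_i}).\tag{16}$$

Take $\theta=0$. At $\eta=0$, the right side is $f_i$, where
$$f_1=\tfrac12(1-e^{-y_2}),\qquad f_2=\tfrac12(1-e^{y_1}),$$
and $z_i^*=1-f_i$. The orbits are the closed level curves of
$$E=\tfrac12(e^{y_1}-y_1+e^{-y_2}+y_2-2),\qquad\nabla E=(-f_2,f_1).$$
To first order in $\eta$,
$$\frac1\eta\frac{dE}{ds}=f_1f_2\tanh f_1\tanh f_2+2f_1f_2(f_2-f_1)-\frac D2|y|^4\big(e^{y_1}f_1y_2-e^{-y_2}f_2y_1\big).$$

Let $\mathcal M(r)$ be the integral of this expression around the unperturbed orbit through $(r,0)$. The middle term integrates to zero, since it equals $2f_2(y_1)^2\,dy_1/ds-2f_1(y_2)^2\,dy_2/ds$. The first term gives a positive contribution, of exact order $r^4$ as $r\to0$. The last gives a negative contribution, of order $Dr^6$. Fix $D$ so large that $\mathcal M(1)<0$.

Let $\Pi_\eta$ be the return map of (16) on the positive $y_1$ axis. For every $\eta$, the linear part of (16) at the origin is the rotation $(y_2,-y_1)/2$. In polar coordinates, the quadratic terms average to zero over one turn. Thus $\Pi_\eta(r)-r=O(r^3)$. Since $\Pi_0$ is the identity,
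$$\Pi_\eta(r)-r=\eta r^3B(r,\eta),\qquad B(r,0)=\frac{\mathcal M(r)}{r^3\,\partial_{y_1}E(r,0)},$$
with $B$ continuous. We have $B(0,0)>0$ and $B(1,0)<0$.

Fix $\eta$ small. Then $\Pi_\eta(r)>r$ for all small $r>0$, and $\Pi_\eta(1)<1$. As $\Pi_\eta$ is increasing, it has a smallest and a largest fixed point in $(0,1)$, possibly equal. The closed region $\Gamma$ between the corresponding periodic orbits is an attractor. Its basin contains a punctured neighbourhood of the origin.

Choose a compact neighbourhood $\mathcal A$ of $\Gamma$ inside this basin. For some $s_0$, the time-$s_0$ map of (16) sends $\mathcal A$ into its interior.

*Step 3: a trap and a way into it.* Let
$$\Omega=\{y\in\mathcal A,\ |z-z^*(y,0)|\le\tfrac14,\ |v|\le v_0\}.$$
Interiors are taken relative to the state space, where $v\ge0$. For a solution of (15) starting in $\Omega$, under any signal, the contraction gives
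$$|z-z^*(y,0)|\le\tfrac14e^{-t}+C(\omega+\theta_0+v_0),\qquad t\le s_0/\omega.$$
By Gronwall's lemma, $y$ follows (16) with $\theta=0$ on this interval, up to $O(\omega+\theta_0+v_0)$. Fix $\theta_0$ and $v_0$ small. For all small $\omega$, the solution then ends in a compact subset of the interior of $\Omega$, independent of its starting point and of the signal.

Next start (16) at the origin. Applying $\theta=\theta_0$ for a short time $s_1$ moves $y$ into the basin of $\Gamma$. After the signal is switched off, $y$ lies in the interior of $\mathcal A$ at some time $js_0>s_1$, with $j$ an integer. For this signal, the same contraction estimate around $z^*(y,\theta)$ shows that (15), started at $y=0$, $z=(1,1)$, $v=0$, follows (16) up to $O(\omega)$.

Fix $\omega$ small and set $\tau=js_0/\omega$. Then fix $R$ large. Finally add $-\delta_0(\rho_q-\rho_q^*)$ to every utility vector, with $\delta_0>0$ small. By continuous dependence on finite time intervals, the actual dynamics (2) has two properties.

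**(a)** Under any signal, solutions starting in $\Omega$ lie at time $\tau$ in a fixed compact subset of its interior.

**(b)** With $\theta=\theta_0$ until time $s_1/\omega$ and $\theta=0$ afterwards, the solution starting at $\rho^*$ lies at time $\tau$ in the interior of $\Omega$.

For $\theta=0$, the only rest point is $\rho^*\notin\Omega$. Iterating (a) therefore proves (i).

By continuity, (b) holds with a uniform margin for all starting points in a small neighbourhood $G$ of $\rho^*$, disjoint from $\Omega$. It still holds if the signal is altered during a short time $t_0$ after each of the times $0$ and $s_1/\omega$.

*Step 4: the stationary state.* Add a third group of mass $\varepsilon Q\le1$, with $u_{q3}=-\rho_{q3}$. Let it generate the signal through
$$\theta=\theta_0\,\chi(\rho_{a3}/\varepsilon),$$
where $\chi$ is smooth, takes values in $[0,1]$, vanishes on $[0,1]$ and equals 1 on $[2,\infty)$.

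The utilities remain on-site. They also remain stable: for a large weight $w_3$, the new cross term in $\xi_1\xi_3$ is absorbed by $-\delta_0\xi_1^2-w_3\xi_3^2$. The unique rest point is $\rho^*$, completed by $\rho_{q3}=\varepsilon$. We regard $G$ and $\Omega$ as events concerning the first two groups only.

The third group is autonomous, and each of its agents crosses each available edge at a rate in $[1/4,3/4]$. Consider the following event:

- all its agents reach $a$ along prescribed shortest paths before time $t_0$;
- they stay there until time $s_1/\omega$;
- they move to $g$ within a further time $t_0$, and stay until $\tau$.

This prescribes at most $Q$ jumps per agent. From any initial state, its probability is therefore at least $e^{-C_1\varepsilon H}$, with $C_1$ independent of $\varepsilon$.

Condition on the path of the third group and apply (K) to the other two. They see the third group only through $\theta(t)\in[0,\theta_0]$, so the constants in (K) do not depend on $\varepsilon$.

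By (b), for large $H$, the chain passes from any state of $G$ to $\Omega$ in time $\tau$ with probability at least $\frac12e^{-C_1\varepsilon H}$. By (a), it passes from any state of $\Omega$ to its complement with probability at most $C_2e^{-c_2H}$. In the stationary state, the probabilities of entering and leaving $\Omega$ over this time are equal. Hence
$$\tfrac12e^{-C_1\varepsilon H}\,\mathbb P(G)\le C_2e^{-c_2H}.$$
This comparison is of the radius–coradius type [18].

Choose $\varepsilon<c_2/(2C_1)$, so that $\mathbb P(G)$ is exponentially small. By compactness and the uniqueness of the rest point, $\sum_i\Delta_i$ is bounded away from zero outside $G$ for large $H$. This proves (ii). $\square$

**Corollary.** *Fix a connected graph and $T>0$. The stationary imbalances $\mathbb E\Delta_i$ tend to zero as $H\to\infty$, for every number of groups, all positive masses and all smooth stable on-site utilities, if and only if the graph is complete.*

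*Proof.* Necessity is Theorem 3(ii). On a complete graph, the decay (5) is uniform over initial states. Apply (K) to the stationary process, and let $H\to\infty$ and then $\tau\to\infty$. This gives $\mathbb E\sum_iw_iS_i\to0$, so the stationary law concentrates on the rest point. $\square$

## Discussion

The relation between utility and chemical potential found in [2] does not need reciprocity. When all moves are allowed, stability is enough, and the pairwise entropy (4) takes over the role of the free energy. The proof assumes nothing about correlations or detailed balance, and it controls the stationary state without computing it.

For potential games, the stationary law is the same on every connected graph. Without a potential, the graph matters even at leading order in $H$. The utilities of Theorem 3 equalize their chemical potentials when all moves are allowed, and fail to do so on the restricted graph, although the unique rest point is the same in both cases.

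Several questions remain. The counterexample uses widely separated scales, so it does not show how common the failure is in realistic cities. Its stationary version uses three groups, and we have not determined whether two suffice. The constants in Theorem 2 deteriorate as $T\to0$. Finally, income effects in the land market can violate (3), and they are not covered here.
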